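\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{The Active Strategic Perceptron with Unknown Costs:\\ Tight Label and Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active learning of a linear separator from strategic agents whose cost of manipulation is unknown. Balcan and Beyhaghi gave an active strategic Perceptron for a known Euclidean cost and uniformly distributed features. They conjectured that it extends to unknown costs and to other cost functions. We prove such an extension for every translation-invariant cost under which agents can move only a bounded distance $R$. Our algorithm is efficient and is told neither the cost nor $R$. It handles isotropic log-concave features and balanced affine targets, and it reaches error $\eps+O(\nu)$ when a $\nu$ fraction of the agents have arbitrary reports and labels.

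For constant confidence, $\nu=O(\eps)$ and $\eps\ge e^{-d}$, it requests $O(d\ln\frac1\eps)$ labels and makes
\[
O\left((d+\ln R)\left(1+\frac{\ln(1/\eps)}{\ln(2+(\ln R)/d)}\right)\right)
\]
mistakes. We show that both bounds are optimal up to constant factors for every $R$. Thus not knowing the cost changes the number of mistakes by only a constant factor when $R\le 2^{O(d)}$. For much larger $R$, an unknown norm is provably harder than an unknown multiple of the Euclidean norm.
\end{abstract}

\section{Introduction}

An active learner sees a stream of unlabeled examples and pays only for the labels it asks for. For linear separators under well-behaved distributions, asking only near the current boundary lowers the number of labels needed for error $\eps$ from about $d/\eps$ to about $d\ln\frac1\eps$ \cite{DKM05,ABL17,YZ17}. This saving matters most when each label is an expert's assessment of an applicant.

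Applicants also react to the rule that judges them. In strategic classification \cite{HMPW16,ABBN21}, an agent who would be rejected changes its features if acceptance is worth the expense. A linear classifier can compensate by raising its threshold by exactly the amount of score that an agent can afford to gain.

Balcan and Beyhaghi \cite{BB25} brought these two subjects together. Their algorithm raises the threshold in this way and queries only rejected agents, who have no reason to misreport. It reaches error $\eps$ with $\tilde O(d\ln\frac1\eps)$ labels and additional mistakes. Their theorem assumes a cost $c\|x-z\|_2$ with $c$ known, features uniform in a ball, a target through the origin, and label noise of rate below $\eps$ by a logarithmic factor. They conjecture that unknown costs and other cost functions, such as weighted $\ell_1$ costs, can be handled as well.

We consider a learner that knows nothing about the cost. The right threshold is then an unknown function of the classifier's direction, so the learner has to find it again as the direction improves. Every threshold it tries is applied to real agents. One that is too high rejects qualified agents. One that is too low accepts unqualified agents, and also hides the true features of the agents near the boundary, which are the ones an active learner needs.

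\paragraph{Our Results and Techniques.}
Let $R$ be the farthest an agent can afford to move, and put
\begin{equation}\label{eq:phi}
L=d+\ln\tfrac1\delta+\ln\ln\tfrac1\eps,\qquad
\Phi(L)=(L+\ln R)\left(1+\frac{\ln(1/\eps)}{\ln(2+(\ln R)/L)}\right).
\end{equation}
Note that $\Phi(L)=O(L\ln\frac1\eps)$ whenever $R\le2^{O(d)}$. Our results are the following.
\begin{enumerate}
\item \textbf{Unknown costs} (Theorem~\ref{thm:main}). For any translation-invariant cost with $R<\infty$ and any noise rate $\nu=O(\eps)$, error $O(\eps)$ is reached with $O(L\ln\frac1\eps)$ labels and $O(\Phi(L))$ mistakes. This confirms the conjecture of \cite{BB25} for all such costs, including all norms.
\item \textbf{Stronger noise and more distributions} (Theorem~\ref{thm:main}). The noise may be adaptive and may corrupt reports as well as labels, and its rate need not be known. The features may follow any isotropic log-concave law, and the target may be any balanced affine halfspace.
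\item \textbf{Matching lower bounds} (Theorem~\ref{thm:lower}). For constant $\delta$ and $\eps\ge e^{-d}$, the label and mistake bounds are optimal for every $R$, already for noiseless uniform data and norm costs.
\end{enumerate}
The bounds also improve in the original setting of \cite{BB25}. With $\chi=\ln d+\ln\frac1\delta+\ln\ln\frac1\eps$, and up to constants:
\begin{center}
\begin{tabular}{lcccc}
\toprule
& noise tolerated & labels & unlabeled examples & mistakes\\
\midrule
\cite[Theorem 2]{BB25} & $\eps/\chi$ & $d\chi\ln\frac1\eps$ & $\frac{d\chi^2}{\eps}\ln\frac1\eps$ & $d\chi^2\ln\frac1\eps$\\[3pt]
This paper & $\eps$ & $L\ln\frac1\eps$ & $\frac{d+\ln(1/\delta)}{\eps}$ & $L\ln\frac1\eps$\\
\bottomrule
\end{tabular}
\end{center}

The main new tool is a procedure that finds the right threshold without any labels. It keeps weights on candidate thresholds and publishes their median. A rejected agent gives evidence against high candidates only, so the procedure supplies random evidence against low candidates at a smaller rate. A potential argument shows that each round makes progress proportional to its chance of a mistake. We run this procedure only occasionally, and in between we improve the hypothesis while the published rule stays fixed. Balancing the two activities gives the denominator in \eqref{eq:phi}. The lower bound uses a random polytope norm to force the same tradeoff on every learner.

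\subsection{Related Literature}

The closest work is \cite{BB25}, from which we take the model and the idea of querying only rejected agents. The raised threshold comes from Ahmadi, Beyhaghi, Blum and Naggita \cite{ABBN21}. They treat Euclidean and weighted $\ell_1$ costs, and an unknown Euclidean coefficient, for fully labeled data that is separable with a margin. General known norms are studied in \cite{SHGK24}, and unknown personalized manipulations for finite classes in \cite{SBM23}. Zhao, Mao and Liang \cite{ZML25} obtain $\tilde O(\sqrt T)$ regret under Massart noise when only the labels of accepted agents are seen. Of these works, only \cite{BB25} aims to limit label requests.

Without strategic agents, active Perceptrons are due to \cite{DKM05,YZ17}. Awasthi, Balcan and Long \cite{ABL17} used localization to tolerate $\Omega(\eps)$ malicious noise under log-concave laws. Shen improved the sample complexity for malicious noise \cite{She21b}, and gave a Perceptron that tolerates $\Omega(\eps)$ label noise with $\tilde O(d\,\mathrm{polylog}\frac1\eps)$ labels \cite{She21a}. Conditions on planar marginals like ours appear in \cite{DKTZ20}. Zheng \cite{Zhe26} recently gave a passive polynomial-time learner for affine halfspaces under log-concave laws with label noise. That result needs no balance assumption, and its proof contains the observation behind our Lemma~\ref{lm:logconcave}.

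Our update step assembles known ideas, namely localization and robust estimation of gradients \cite{PSBR20,DKK19}, using the estimator of \cite{DKP20}. Querying the median of a reweighted density goes back to Horstein \cite{Hor63} and is used for search with corruptions in \cite{PPS22}. In those works every query returns a comparison. Here the feedback is one-sided, and informative rounds become rarer as the threshold improves.

\paragraph{Organization of the Paper.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the algorithm and its analysis, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} covers special cases and limitations. The appendices contain the geometric estimates and the initialization.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{Strategic Manipulation and Utility Model.}
A \emph{rule} is a pair $(w,\tau)$ with $w\in\R^d$ a unit vector, $d\ge2$. It accepts a report $x$ if $w\cdot x\ge\tau$. We allow $\tau=\infty$, which rejects everyone. An agent with true features $z$ gains $1$ if accepted and pays $\varphi(x-z)$, where $\varphi(0)=0$ and $\varphi>0$ elsewhere. Let $K\ni0$ be the set of moves that agents are willing to make in return for acceptance, for example the unit ball of $\varphi$ when $\varphi$ is a norm. An agent moves to an accepted point if $z+K$ contains one, and otherwise reports $z$. Ties among accepted points are broken arbitrarily. We assume only that $K$ is bounded, and write
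\[
h(w)=\sup_{\Delta\in K}w\cdot\Delta,\qquad R=\max\Big\{2,\ \sup_{\Delta\in K}\|\Delta\|\Big\}.
\]
The learner knows none of $\varphi$, $K$, $h$ and $R$.

\paragraph{Instance Space and Distributional Assumptions.}
True features are drawn i.i.d.\ from an unknown law $D$. The target is $f(z)=\sgn(u\cdot z-b^*)$ with $\|u\|=1$.

\begin{definition}\label{def:regular}
For $A\ge2$, the pair $(D,f)$ is \emph{$A$-regular} if the projection of $D$ on every two-dimensional subspace $V$ has a density $\psi_V$ such that:
\begin{enumerate}
\item[(R1)] $\psi_V(\xi)\le A(1+\|\xi\|)^{-5}$ for all $\xi\in V$;
\item[(R2)] if $u\in V$, then $\psi_V\ge1/A$ on a disc of radius $1/A$ whose center $\xi_0$ satisfies $u\cdot\xi_0=b^*$ and $\|\xi_0\|\le A$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:logconcave}
If $D$ is isotropic log-concave and each class of $f$ has probability at least $p$, then $(D,f)$ is $A$-regular for an $A$ that depends only on $p$.
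\end{lemma}

The proof is in Appendix~\ref{app:geometry}. The setting of \cite{BB25}, scaled by $\sqrt{d+2}$, is a special case with $p=1/2$. We treat $A$ as a known constant. The letters $C,c$ and the $O(\cdot)$ notation hide constants that depend only on $A$. Constants with subscripts keep their values throughout.

\paragraph{Online Learning Setting.}
In round $t$ the learner publishes a rule and a fresh $z_t\sim D$ is drawn. A \emph{conforming} agent responds as above and has label $y_t=f(z_t)$. An adversary who sees the past, the rule and $z_t$ may instead \emph{corrupt} the agent, choosing its report $x_t$ and its label $y_t$ freely. Given the past and the rule, the probability of corruption must be at most $\nu$. The learner sees $x_t$, applies the rule, and may query $y_t$. The $\nu$-bounded inseparability condition of \cite{BB25} is a special case in which only labels are changed.

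\paragraph{Learning Objective.}
The \emph{error} of a rule is the probability that its decision on a conforming agent with features $z\sim D$ differs from $f(z)$. A \emph{mistake} is a round whose decision differs from $y_t$. We bound the total number of mistakes, and hence also the number in excess of those of $f$.

We use two probabilistic tools. Let $X_t\in\{0,1\}$ be adapted variables with conditional means $q_t$. Each of the following holds for all $n$ simultaneously, with probability at least $1-\delta$:
\begin{equation}\label{eq:mart}
\sum_{t\le n}X_t\le2\sum_{t\le n}q_t+\ln\tfrac1\delta,\qquad\qquad
\sum_{t\le n}X_t\ge\tfrac12\sum_{t\le n}q_t-\ln\tfrac1\delta .
\end{equation}
This is Ville's inequality for the supermartingales $e^{\sum(X_t-2q_t)}$ and $e^{\sum(q_t/2-X_t)}$. The second tool is robust mean estimation.

\begin{lemma}[{\cite[Proposition 1.6]{DKP20}}]\label{lm:mean}
There are an absolute constant $C_0\ge4$ and a polynomial-time algorithm with the following property. Let $\gamma\le1/C_0$ and $n\ge C_0(d+\ln\frac1\delta)/\gamma$. Draw $n$ i.i.d.\ points from a law on $\R^{d+1}$ with mean $g$ and covariance at most $G^2I$, and let an adversary inspect them and replace at most $\gamma n$ of them. From the resulting multiset the algorithm computes $\hat g$ with $\|\hat g-g\|\le C_0G\sqrt\gamma$, with probability at least $1-\delta$.
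\end{lemma}

\section{Active Strategic Perceptron with Unknown Costs}\label{sec:main}

We first state the guarantee, with $L$ and $\Phi$ as in \eqref{eq:phi}.

\begin{theorem}\label{thm:main}
For every $A$ there is $\nu_0>0$ such that the following holds. Let $(D,f)$ be $A$-regular, let $K$ be bounded, and let $\nu\le\nu_0$. Given only $A$ and $\eps,\delta\in(0,\frac1{10}]$, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$:
\begin{enumerate}
\item Its output rule has error at most $\eps+O(\nu)$.
\item It queries $O(L\ln\frac1\eps)$ labels.
\item It sees $N=O\big((d+\ln\frac R\delta)/\eps\big)$ agents.
\item It makes $O(\Phi(L)+\nu N)$ mistakes. This is $O(\Phi(L))$ when $\nu=O(\eps)$.
\item It uses $O(N(d+\ln N))+\mathrm{poly}(L)\ln\frac1\eps$ real-arithmetic operations.
\end{enumerate}
\end{theorem}

\subsection{The Non-Strategic Perceptron Step}

Write $\bar z=(z,1)$ and $v=(u,-b^*)/\|(u,-b^*)\|$. A hypothesis is a unit vector $a=(a',a'')\in\R^d\times\R$, and it predicts $f_a(z)=\sgn(a\cdot\bar z)$. Thus $f=f_v$. Put
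\[
(w_a,b_a)=\frac{(a',-a'')}{\|a'\|},\qquad \kappa=A+3,\qquad r=\frac1{4A},\qquad B(a,s)=\{z:|a\cdot\bar z|\le\kappa s\}.
\]
The next lemma, proved in Appendix~\ref{app:geometry}, contains all that we use about $D$.

\begin{lemma}\label{lm:geometry}
There are constants $0<\lambda\le1\le G$ and $0<\theta_0\le r$ such that the following holds for every unit $a$ with $\theta=\|a-v\|\le s\le\sqrt2$, where $B=B(a,s)$.
\begin{enumerate}
\item[(a)] $\P[f_a\ne f]\le C\theta$.
\item[(b)] $\lambda s\le\P[B]\le Cs$. For every unit $e$, both $\E[(e\cdot\bar z)^2\mid B]$ and $\E(e\cdot\bar z)^2$ are at most $G^2$.
\item[(c)] $\E\big[|v\cdot\bar z|\,\one\{f_a\ne f\}\mid B\big]\ge\lambda\theta^2/s$, and $\E|v\cdot\bar z|\ge\lambda$.
\item[(d)] On the set where $\theta\le\theta_0$, we have $\|a'\|\ge r$ and the map $a\mapsto(w_a,b_a)$ is $C$-Lipschitz. There, $w_a\cdot z-b_a$ has density at most $A$ everywhere and at least $A^{-2}$ on $[-r,r]$.
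\end{enumerate}
\end{lemma}

The mean Perceptron update on the band is
\[
g(a,s)=\E\big[f(z)\,\bar z\,\one\{f_a(z)\ne f(z)\}\mid B(a,s)\big].
\]
Let $\eta=\lambda/(2G^2)$ and $\rho=\sqrt{1-\eta\lambda}$. Let $\Pi$ be the projection onto the convex set $\{p:p\cdot a=0,\ \|p\|\le G\}$. For an estimate $\hat g$ of $g(a,s)$, define
\[
\mathrm{Step}(a,s,\hat g)=\frac{a+\eta s\,\Pi\hat g}{\|a+\eta s\,\Pi\hat g\|}.
\]

\begin{lemma}\label{lm:step}
The vector $a^+=\mathrm{Step}(a,s,\hat g)$ always satisfies $\|a^+-a\|\le s$. If $\|a-v\|\le s\le\sqrt2$ and $\|\hat g-g(a,s)\|\le\lambda/4$, then $\|a^+-v\|\le\rho s$.
\end{lemma}
\begin{proof}
Let $p=\Pi\hat g$. Since $\|a+\eta sp\|\ge1$, normalizing is the projection onto the unit ball, so it does not increase the distance to $a$ or to $v$. The first claim follows from $\eta G\le1$.

Let $g=g(a,s)$ and $\theta=\|a-v\|$. By Lemma~\ref{lm:geometry}(b), $\|g\|\le G$, so $\Pi g=g-(g\cdot a)a$. We have $g\cdot a\le0$ because only misclassified points contribute, and $a\cdot v\ge0$ because $\theta\le\sqrt2$. Hence $\Pi g\cdot(v-a)\ge g\cdot v\ge\lambda\theta^2/s$ by Lemma~\ref{lm:geometry}(c). Using $\|p-\Pi g\|\le\lambda/4$ and $2\eta\lambda\le1$,
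\[
\|a^+-v\|^2\le\theta^2-2\eta s\,p\cdot(v-a)+\eta^2s^2G^2
\le(1-2\eta\lambda)\theta^2+\tfrac12\eta\lambda s^2+\tfrac12\eta\lambda s^2\le\rho^2s^2.\qedhere
\]
\end{proof}

We fix a constant $\gamma\le1/C_0$ with $C_0G\sqrt\gamma\le\lambda/4$, and write $n(\delta)=\lceil C_0(d+\ln\frac1\delta)/\gamma\rceil$.

\subsection{The Strategic Variant for Unknown Costs}

The cost affects decisions only through the function $h$.

\begin{lemma}[Strategic action]\label{lm:action}
Under a rule $(w,\tau)$, a conforming agent is almost surely rejected if and only if $w\cdot z<\tau-h(w)$, and in that case it reports $z$. Moreover, $0\le h(w)\le R$ and $|h(w)-h(w')|\le R\|w-w'\|$.
\end{lemma}
\begin{proof}
The supremum of $w\cdot x$ over $x\in z+K$ is $w\cdot z+h(w)$, which equals $\tau$ with probability zero. The function $h$ is a supremum of $R$-Lipschitz linear functions, one of which is zero.
\end{proof}

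\paragraph{Prediction Rule.}
By Lemma~\ref{lm:action}, the halfspace $w\cdot z\ge b$ on true features is implemented by the threshold $\tau^*=b+h(w)$. Algorithm~\ref{alg:cal} estimates $\tau^*$ without labels. We then publish a slightly higher threshold, so that the agents near the boundary are rejected and report truthfully. This rule stays in force for several epochs.

\paragraph{Label Query Region.}
We query rejected agents in the band around the current hypothesis. This hypothesis may be much more accurate than the published rule. Reports of accepted agents are never used.

\paragraph{Update Rule.}
Each epoch makes one call to $\mathrm{Step}$, with $\hat g$ computed by Lemma~\ref{lm:mean}. The robust estimator absorbs both the corrupted agents and the few agents in the band who get accepted.

\paragraph{Parameters.}
Let $s_k=\sqrt2\rho^k$. Let $k_1$ be the first $k$ with $s_k\le\bar s$, and $k_0$ the first with $s_k\le c_0\eps$. The initialization (Appendix~\ref{app:init}) provides a number $\ell\ge\ln R$. Set
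\begin{gather*}
\delta_k=\frac{\delta}{20(k_0-k+1)^2},\qquad n_k=n(\delta_k),\qquad
P=\left\lceil\frac{\ln(2+\ell/L)}{\ln(1/\rho)}\right\rceil,\\
T_k=\left\lceil\frac{4n_k}{\lambda s_k}\right\rceil,\qquad
T'_k=\left\lceil\frac{C_2(n_k+\ell)}{s_k}\right\rceil.
\end{gather*}
The \emph{calibration epochs} are $k_1,k_1+P,k_1+2P,\dots$ up to $k_0$, together with $k_0$ itself. The small constants $c_0\le\bar s$ and the large constants $C_2$ and $M$ are fixed in the analysis. We abbreviate $(w_{a_k},b_{a_k})$ to $(w_k,b_k)$.

\begin{algo}[Calibrated-Strategic-Perceptron]\label{alg:main}
Obtain $a_0$ and $\ell$ from the initialization. Set $\hat\tau=0$, and let the current rule reject everyone. For $k=0,1,\dots,k_0$:
\begin{enumerate}
\item If $k$ is a calibration epoch, set $\hat\tau\gets\mathrm{Calibrate}(w_k,b_k,\hat\tau,s_k,T'_k)$ and make $(w_k,\hat\tau+Ms_k)$ the current rule.
\item If $k=k_0$, return $(w_k,\hat\tau)$.
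\item Publish the current rule for $T_k$ rounds. Query the first $n_k$ rejected agents whose reports lie in $B(a_k,s_k)$.
\item For each queried pair $(x,y)$, form $y\,\bar x\,\one\{y\ne f_{a_k}(x)\}$. Pad the list with zero vectors to length $n_k$, and compute $\hat g$ by Lemma~\ref{lm:mean}. Set $a_{k+1}=\mathrm{Step}(a_k,s_k,\hat g)$.
\end{enumerate}
\end{algo}

\begin{algo}[$\mathrm{Calibrate}(w,b,\tau^\circ,s,T)$]\label{alg:cal}
Start with the weight $\omega_0(\tau)=\frac1{2s}(1+|\tau-\tau^\circ|/s)^{-2}$, a probability density on $\R$. For $t=1,\dots,T$:
\begin{enumerate}
\item Publish $(w,\tau_t)$, where $\tau_t$ is the median of the current weight. Let $S_t=w\cdot x_t-b$.
\item If the agent is rejected and $|S_t|\le r$, halve the weight on $(\tau_t-S_t,\infty)$.
\item With probability $1/(6A^3)$, draw $U_t$ uniformly from $[-r,r]$ and halve the weight on $(-\infty,\tau_t-U_t)$.
\end{enumerate}
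Return a median of $\tau_1,\dots,\tau_T$.
\end{algo}

\subsection{Proof of the Main Result}

We begin with calibration. The lemma controls all the thresholds that are tried, since each of them causes mistakes.

\begin{lemma}\label{lm:cal}
Suppose $w\cdot z-b$ has density at least $A^{-2}$ on $[-r,r]$, and let $\tau^*=b+h(w)$. Let $\sigma\ge\max\{s,\nu\}$, $\Lambda\ge2$ and $\delta'\le\frac12$ satisfy $|\tau^\circ-\tau^*|\le\Lambda\sigma$ and $T\ge\ln(\Lambda/\delta')/s$. There is a constant $C_1$, depending only on $A$, such that with probability at least $1-2\delta'$,
\[
\sum_{t=1}^T\min\{r,|\tau_t-\tau^*|\}\le C_1\sigma T .
\]
On this event, if $3C_1\sigma<r$, the output is within $3C_1\sigma$ of $\tau^*$.
\end{lemma}
\begin{proof}
Let $W_t(\tau)$ be the product of the factors applied to $\tau$ in the first $t$ rounds, and put
\[
Z_t=\int\frac{W_t(\tau)}{W_t(\tau^*)}\,\omega_0(\tau)\,d\tau,\qquad D_t=\min\{r,|\tau_t-\tau^*|\}.
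\]

\emph{The potential drops in proportion to $D_t$.} Condition on the past and fix a candidate $\tau$. Let $I$ be the part of $[-r,r]$ between $\tau_t-\tau$ and $\tau_t-\tau^*$, and let $\beta=|I|/A^2$. Step 2 changes the ratio $W(\tau)/W(\tau^*)$ only if a rejected agent has $S_t\in I$. Step 3 changes it only if $U_t$ is drawn and lies in $I$. The latter event is independent of the agent and has probability $|I|/(12rA^3)=\beta/3$.

Suppose $\tau<\tau^*$. Then $I$ lies above $\tau_t-\tau^*$, so by Lemma~\ref{lm:action} only a corrupted agent can be rejected with $S_t\in I$. Step 2 therefore doubles the ratio with probability at most $\nu$, and Step 3 halves it with probability $\beta/3$. The expected factor is at most $(1+\nu)(1-\beta/6)$.

Suppose $\tau>\tau^*$. Then $I$ lies below $\tau_t-\tau^*$, so a conforming agent whose true score is in $I$ is rejected and reports that score. Step 2 halves the ratio with probability at least $\beta-\nu$, and Step 3 doubles it with probability $\beta/3$. The expected factor is at most $(1-\beta/2+\nu/2)(1+\beta/3)$.

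In both cases the expected factor is at most $e^{\nu-\beta/6}$. Half of the current weight lies on the side of $\tau_t$ away from $\tau^*$, and there $|I|\ge D_t$. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$,
\[
\E[Z_t\mid\text{past}]\le Z_{t-1}\exp\big(\nu-D_t/(24A^2)\big).
\]
The value $D_t$ is determined by the past, and $Z_0=1$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:pot}
\frac1{24A^2}\sum_{t\le T}D_t\le\nu T+\ln\tfrac1{\delta'}+\ln\tfrac1{Z_T}.
\end{equation}

\emph{The potential cannot drop far.} Let $J=[\tau^*-\sigma,\tau^*]$. Whatever the agent does, Step 2 never decreases the ratio at a point of $J$. Step 3 does so only if $\tau_t-U_t\in J$, which has conditional probability at most $\sigma$. By \eqref{eq:mart}, with probability at least $1-\delta'$ this happens at most $2\sigma T+\ln\frac1{\delta'}$ times. Also,
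\[
\int_J\omega_0\ge\frac{\sigma}{2s}\Big(1+\frac{(\Lambda+1)\sigma}s\Big)^{-2}\ge\frac{s}{8\Lambda^2\sigma}.
\]
Hence $\ln\frac1{Z_T}\le2\sigma T+\ln\frac1{\delta'}+\ln(8\Lambda^2)+\ln\frac\sigma s$. Each term is $O(\sigma T)$, because $sT\ge\ln(\Lambda/\delta')\ge1$ and $\ln\frac\sigma s\le\frac\sigma s$. With \eqref{eq:pot} this proves the bound on the sum.

At least two thirds of the rounds then have $D_t\le3C_1\sigma$. If $3C_1\sigma<r$, their thresholds are within $3C_1\sigma$ of $\tau^*$, and so is the median.
\end{proof}

We now fix some constants. Let
\[
c_1=\frac{\gamma\lambda}{100},\qquad C_3=\frac1{c_1}\Big(1+\frac1{1-\rho}\Big),\qquad\sigma_k=s_k+C_3\nu .
\]
Call epoch $k$ \emph{quiet} if $\nu\le c_1s_k$. The quiet epochs form an initial segment, and in them $\sigma_k\le Cs_k$. Choose $\bar s$ and $\nu_0\le\min\{\frac1{20},\frac\gamma4\}$ so that $\bar s+C_3\nu_0<\min\{\theta_0,r/(3C_1)\}$. For a calibration epoch $j$, let $\hat\tau_j$ be the value returned and let $\tau_j^*=b_j+h(w_j)$. Call the calibration \emph{successful} if both conclusions of Lemma~\ref{lm:cal} hold with $\sigma=\sigma_j$.

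Next we show that an old rule still exposes almost all of the current band.

\begin{lemma}\label{lm:epoch}
Let $M$ be a large enough constant. Suppose that epoch $k<k_0$ is quiet, that $\|a_i-v\|\le s_i$ for all $i\le k$, and that all calibrations so far were successful. Then $\|a_{k+1}-v\|\le s_{k+1}$ with conditional probability at least $1-3\delta_k$.
\end{lemma}
\begin{proof}
Let $B=B(a_k,s_k)$. Call a round of Step 3 \emph{spoiled} if the agent is corrupted, or if $z_t\in B$ and the agent is accepted.

If $k<k_1$, nobody is accepted. Otherwise let $j\le k$ be the latest calibration epoch, which is also quiet. For large $M$, an accepted conforming agent has $w_j\cdot z-b_j\ge Ms_j-3C_1\sigma_j\ge Ms_j/2$, and so $a_j\cdot\bar z\ge rMs_j/2$. On $B$ we have $|a_j\cdot\bar z|\le\kappa s_k+|(a_j-a_k)\cdot\bar z|$, and $\|a_j-a_k\|\le2s_j$. By Lemma~\ref{lm:geometry}(b),
\[
\E[(a_j\cdot\bar z)^2\mid B]\le(\kappa+2G)^2s_j^2 .
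\]
By Chebyshev's inequality and $\P[B]\le Cs_k$, a round is spoiled with conditional probability at most $\nu+Cs_k/M^2\le2c_1s_k$, for large $M$.

Since $T_k\le6n_k/(\lambda s_k)$ and $\ln\frac1{\delta_k}\le\gamma n_k/4$, the bounds \eqref{eq:mart} give two facts with probability at least $1-2\delta_k$. The number $m$ of spoiled rounds is at most $\gamma n_k/2$, and at least $n_k$ rounds have $z_t\in B$.

Continue the sequence of true features indefinitely, and consider its first $n_k$ members that lie in $B$. They are i.i.d.\ from $D$ conditioned on $B$. In an unspoiled round, the agent is rejected with a report in $B$ exactly when $z_t\in B$, and then $(x_t,y_t)=(z_t,f(z_t))$. So each unspoiled one among the first $n_k-m$ of these members is queried. The list in Step 4 thus differs, as a multiset, in at most $2m\le\gamma n_k$ entries from an i.i.d.\ sample with mean $g(a_k,s_k)$ and covariance at most $G^2I$. Lemmas~\ref{lm:mean} and~\ref{lm:step} complete the proof.
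\end{proof}

\begin{lemma}\label{lm:invariant}
Let $C_2$ be a large enough constant. With probability at least $1-3\delta/4$, the conclusions of Lemma~\ref{lm:init} hold, every calibration is successful, and $\|a_k-v\|\le\sigma_k$ for all $k\le k_0$.
\end{lemma}
\begin{proof}
With probability at least $1-\delta/4$, Lemma~\ref{lm:init} gives $\|a_0-v\|\le s_0$ and $\ell\ge\ln R$. We go through the epochs in order, each time conditioning on a past without failures.

By Lemma~\ref{lm:epoch}, $\|a_k-v\|\le s_k$ up to and including the first epoch $k^*$ that is not quiet, if there is one. For $k>k^*$, the first claim of Lemma~\ref{lm:step} gives
\[
\|a_k-v\|\le s_{k^*}+\sum_{i\ge k^*}s_i\le C_3\nu ,
\]
because $s_{k^*}<\nu/c_1$. In either case $\|a_k-v\|\le\sigma_k$.

Let $k$ be a calibration epoch. Then $\sigma_k<\min\{\theta_0,r/(3C_1)\}$, so Lemma~\ref{lm:geometry}(d) applies. If $k=k_1$, then $\tau^\circ=0$ and $|\tau_k^*|\le CR$, while $\sigma_k\ge\rho\bar s$ is at least a constant. Otherwise let $j\ge k-P$ be the previous calibration epoch. By Lemmas~\ref{lm:geometry}(d) and~\ref{lm:action},
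\[
|\hat\tau_j-\tau_k^*|\le3C_1\sigma_j+CR\|a_j-a_k\|\le CR\sigma_j\le CR\rho^{-P}\sigma_k\le CR(2+\ell)\sigma_k .
\]
In both cases we may take $\Lambda=CR(2+\ell)$, so that $\ln\Lambda=O(1+\ell)$. For large $C_2$ we have $T'_k\ge\ln(\Lambda/\delta_k)/s_k$, and the calibration fails with probability at most $2\delta_k$. The total failure probability is at most $\delta/4+5\sum_k\delta_k\le3\delta/4$.
\end{proof}

It remains to count mistakes.

\begin{lemma}\label{lm:mistakes}
Let $q_t$ be the conditional probability of a mistake in round $t$. On the event of Lemma~\ref{lm:invariant}, $\sum_tq_t=O(\Phi(L)+\nu N)$, where $N$ is the number of rounds.
\end{lemma}
\begin{proof}
The value $q_t$ is at most $\nu$ plus the error of the published rule. For a calibration epoch $j$, Lemmas~\ref{lm:geometry}(a,d) and~\ref{lm:action} bound the error of $(w_j,\tau)$ by
\begin{equation}\label{eq:err}
C\sigma_j+\min\{1,A|\tau-\tau_j^*|\}\le C\sigma_j+4A\min\{r,|\tau-\tau^*_j|\}.
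\end{equation}
The initialization and the epochs before $k_1$ last $O(L+\ln R)$ rounds in total. By \eqref{eq:err} and Lemma~\ref{lm:cal}, calibration $j$ contributes $O(\sigma_jT'_j)$ to the sum. The rule it produces has error $O(\sigma_j)$ and is used only in epochs $j\le k<j+P$. Split $\sigma_j$ as $s_j+C_3\nu$. The terms with $\nu$ add up to $O(\nu N)$ over the whole run. Since $n_k=O(L)$, the other terms for a given $j$ are of order
\[
s_jT'_j+\sum_{j\le k<\min\{j+P,\,k_0\}}s_jT_k=O\big(L+\ell+L\rho^{-P}\big)=O(L+\ell).
\]
There are at most $2+k_0/P$ calibrations, and $k_0=O(\ln\frac1\eps)$. These terms therefore total
\[
O\left((L+\ell)\left(1+\frac{\ln(1/\eps)}{\ln(2+\ell/L)}\right)\right).
\]
This is $O(\Phi(L))$, because $\ell=O(L+\ln R)$ and $x\mapsto(1+x)/\ln(2+x)$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lm:invariant}. By \eqref{eq:err}, the output has error $O(\sigma_{k_0})=O(c_0\eps+\nu)$, with a constant that does not depend on $c_0$. Choosing $c_0$ small gives item 1. The number of queries is $O(L)+\sum_kn_k$, which gives item 2. Writing $i=k_0-k$,
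\[
\sum_k(T_k+T'_k)\le\frac C\eps\sum_{i\ge0}\rho^i\Big(d+\ell+\ln\frac{i+1}\delta\Big)=O\Big(\frac{d+\ln(R/\delta)}\eps\Big),
\]
which with Lemma~\ref{lm:init} gives item 3. Item 4 follows from Lemma~\ref{lm:mistakes} and \eqref{eq:mart}, at a further failure probability of $\delta/4$.

For item 5, the weight in Algorithm~\ref{alg:cal} is $\omega_0$ times a step function that gains at most two breakpoints per round. Store its pieces in a balanced search tree with subtree masses and lazily applied multipliers. The distribution function of $\omega_0$ and its inverse are explicit, so each halving and each median takes $O(\ln N)$ operations. Apart from $k_0+1$ calls to Lemma~\ref{lm:mean} on $O(L)$ points, the remaining work is $O(d)$ per round.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section $D$ is uniform on the unit ball, $b^*=0$ and $\nu=0$. Scaling the ball to isotropic position multiplies distances by $\sqrt{d+2}$, which changes $\Phi(d)$ by at most a constant factor.

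\begin{theorem}\label{thm:lower}
There are absolute constants $C_4$ and $\eps_0$ such that the following holds for all $d\ge2$, $R\ge2$ and $\eps\le\eps_0$. Suppose that, for every target and every norm cost whose unit ball has Euclidean radius at most $R$, a learner succeeds with probability at least $0.9$. Here success means outputting a rule of error at most $\eps$ after at most $Q$ queries, $n$ agents and $m$ mistakes. Then:
\begin{enumerate}
\item $Q=\Omega(d\ln\frac1\eps)$, $n=\Omega(d/\eps)$ and $m=\Omega(d\ln\frac1\eps)$.
\item If $\ln R\le C_4d$ or $R\ge\eps^{-C_4}$, then $m=\Omega(\Phi(d))$.
\end{enumerate}
\end{theorem}

The bounds on $Q$ and $n$ are classical \cite{KMT93,Lon95}. We include them because they follow from a counting argument that we need in any case.

\begin{proof}
Draw $u$ uniformly from the sphere, independently of the cost. If the learner has stopped, let it keep publishing its output. Let $(w_t,\tau_t)$ be the rule of round $t$, and let $q_t$ be its error.

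\emph{Step 1: counting.} The true features that a rule accepts form a halfspace with normal $w_t$. Its mass is within $q_t$ of $\frac12$, so it differs from $\{w_t\cdot z\ge0\}$ on mass at most $q_t$. Hence
\begin{equation}\label{eq:angle}
\angle(w_t,u)\le2\pi q_t .
\end{equation}
Condition on the cost, the true features and the learner's coins. A spherical cap of angular radius $x$ has measure at most $x^{d-1}/2$. At most $2^Q$ outputs can follow $Q$ or fewer queries, so $0.9\le2^Q(2\pi\eps)^{d-1}$. This is the bound on $Q$.

For $t\ge d$, the first $t$ agents admit at most $2(et/(d-1))^{d-1}$ labelings, outside a null set of $u$ \cite{Cov65}. The labeling determines $w_t$. Therefore
\begin{equation}\label{eq:count}
\P[\angle(w_t,u)\le x]\le\min\{1,(6tx/d)^{d-1}\}\le6tx/d ,
\end{equation}
and the same holds for $-w_t$. Let $N=\lfloor d/(4000\eps)\rfloor$. By \eqref{eq:angle} and \eqref{eq:count}, the learner succeeds in fewer than $N$ rounds with probability at most $0.01$. Hence $n\ge N$. By \eqref{eq:mart}, the following event $E$ has probability at least $0.88$: the learner succeeds, it runs for at least $N$ rounds, and $\sum q_t\le2m+10$ over its run.

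\emph{Step 2: blocks.} Use the metric $\dist(w,w')=\min\{\|w-w'\|,\|w+w'\|\}$ on lines, and let $c_2=10^{-4}$. For an integer $\Gamma\ge2$, put $t_l=d\Gamma^l$. Block $l$ is the set of rounds in $(t_l,2t_l]$, for $1\le l\le J=\lfloor\ln\frac N{2d}/\ln\Gamma\rfloor$. Call a round of block $l$ \emph{far} if $\dist(w_t,u)>c_2d/t_l$. Call a block \emph{typical} if at least half of its rounds are far. By \eqref{eq:count}, a round fails to be far with probability at most $48c_2$. Two uses of Markov's inequality show that, with probability at least $0.98$, at least $J/2$ blocks are typical.

By \eqref{eq:angle}, a typical block has $\sum q_t\ge c_2d/(4\pi)$. Taking $\Gamma=2$ and intersecting with $E$ gives $m=\Omega(d\ln\frac1\eps)$. This proves item 1, and also item 2 when $\ln R\le C_4d$. From now on we may assume that $\ln R\ge\frac{C_4}2(d+\ln\frac1\eps)$.

\emph{Step 3: a random norm.} Let $\alpha=c_2/(4N^2)$ and $k=\lfloor\frac12\log_2R\rfloor\ge d$. Let $\{\xi_i\}$ be a maximal set of unit vectors at mutual distances $\dist\ge\alpha$. Draw radii $R_i$ independently and uniformly from $[R/2,(1+\alpha^2)R/2]$. The cost is the norm with unit ball $K=\mathrm{conv}\{\pm R_i\xi_i\}$, so that $h(w)=\max_iR_i|w\cdot\xi_i|$. An agent who moves goes along $\pm\xi_i$, for the first maximizing $i$, just far enough to be accepted. This is a best response.

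Say that round $t$ \emph{touches} $i$ if $\dist(w_t,\xi_i)\le2\alpha$. By a volume bound, a round touches at most $5^d$ indices. Every maximizing index is touched. Indeed, $|w\cdot\xi_i|=1-\dist(w,\xi_i)^2/2$, some $\xi_i$ is within $\alpha$ of $w$, and $(1+\alpha^2)(1-2\alpha^2)<1-\alpha^2/2$. Say that the round \emph{hits} $i$ if it touches $i$ and $\big|\tau_t-R_i|w_t\cdot\xi_i|\big|\le1$. A round that hits no index is \emph{blind}. A blind round has $|\tau_t-h(w_t)|>1$, so it accepts everyone or rejects everyone, and $q_t=\frac12$.

We claim that, with probability at least $0.99$, the following holds throughout the first $N+k$ rounds:
\begin{equation}\label{eq:claim}
\text{no index is hit in one of the first $k$ rounds that touch it.}
\end{equation}
Fix $i$ and condition on all the underlying randomness except $R_i$. The run does not depend on $R_i$ until a published rule touches $i$, so whether this happens within $N+k$ rounds is determined. In a round that does not touch $i$, the rule determines the report. In a round that touches $i$, the rule leaves two possibilities: the agent moves along $\pm\xi_i$, or it acts as if the vertices $\pm R_i\xi_i$ were absent. So, as $R_i$ varies, the first $k$ rounds that touch $i$ use fewer than $2^k$ different rules. Each of these hits $i$ only for $R_i$ in an interval of length at most $4$. Summing over $i$, the probability that \eqref{eq:claim} fails is at most
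\[
\E[\text{number of touched indices}]\cdot2^k\cdot\frac{8}{\alpha^2R}\le\frac{8(N+k)5^d}{\alpha^2\sqrt R}\le0.01,
\]
provided that $C_4$ is large.

\emph{Step 4: every typical block costs $\Omega(k)$.} Take $\Gamma=\lceil30k/(c_2d)\rceil$. Fix an outcome in which $E$ and \eqref{eq:claim} hold and at least $J/2$ blocks are typical. By \eqref{eq:claim}, the first $k$ rules are blind. None of them can be a successful output, so the learner runs for at least $k$ rounds and $\sum q_t\ge k/2$.

Join two of the first $N$ rounds if their directions have $\dist\le4\alpha$, and call the connected components \emph{clusters}. A cluster has diameter at most $4\alpha N=c_2/N$. Suppose a cluster contains a round that is not blind. The first such round hits some index, and by \eqref{eq:claim} at least $k$ earlier rounds touched that index. Those rounds belong to the same cluster and are blind. So this cluster has $\sum q_t\ge k/2$.

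Call a typical block \emph{cheap} if its rounds have $\sum q_t<k$. A cheap block $l$ contains a far round with $q_t\le2k/t_l<\frac12$. This round is not blind, and by \eqref{eq:angle} it satisfies
\[
\frac{c_2d}{t_l}<\dist(w_t,u)\le\frac{4\pi k}{t_l}.
\]
Choose one such round from each cheap block. Since $4\pi k/t_{l+1}\le c_2d/(2t_l)$, the directions chosen from blocks $l<l'$ are at distance at least $c_2d/(2t_l)>c_2/N$. They therefore lie in different clusters.

Thus $\sum q_t$ is at least $k/2$ times the number of cheap blocks. It is also at least $k$ times the number of other typical blocks. Hence $\sum q_t\ge kJ/6$, and altogether $2m+10\ge k(1+J)/8$. Finally, $k=\Theta(d+\ln R)$ and $\ln\Gamma=O(\ln(2+(\ln R)/d))$, so $m=\Omega(\Phi(d))$.
\end{proof}

If $\eps\ge e^{-d}$, then one of the two conditions in item 2 always holds, and $L=\Theta(d)$ for constant $\delta$. The two theorems therefore meet.

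\begin{corollary}
Let $\delta=0.1$ and $e^{-d}\le\eps\le\eps_0$. For every $R\ge2$, learning in the setting of this section against an unknown norm cost requires $\Theta(d\ln\frac1\eps)$ labels and $\Theta(\Phi(d))$ mistakes. Algorithm~\ref{alg:main} attains both bounds at once.
\end{corollary}

The error term $O(\nu)$ is also optimal. Two targets at angle $\pi\nu$ can produce identical data under noise rate $\nu$, and any rule has error at least $\nu/2$ for one of them.

\section{Discussion}\label{sec:discussion}

\paragraph{Known Costs and Euclidean Costs.}
If $h$ is known, set $\ell=0$ and replace each calibration by $\hat\tau=b_k+h(w_k)$. The same proof gives Theorem~\ref{thm:main} with every $\ln R$ deleted, which is the row in the table of the introduction.

Suppose instead that the cost is known to be Euclidean, with an unknown coefficient. Then $h$ is constant on the sphere. With $P=1$ we get $\Lambda=O(1)$ in every calibration after the first, so only the first needs the term $\ell$. For $\nu=O(\eps)$ this gives $O(L\ln\frac1\eps+\ln R)$ mistakes. For example, when $\eps=e^{-d}$ and $\ln R=d^2$, an unknown coefficient costs $O(d^2)$ mistakes, whereas an unknown norm costs $\Theta(d^3/\ln d)$.

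\paragraph{Agents with Different Costs.}
Suppose each agent has its own function $h_t$, independent of its features and of the past, with $\E\min\{1,|h_t(w)-h(w)|\}\le\zeta$ for all unit $w$. By (R1), the score $w\cdot z$ has density at most $A$. So the agent's outcome differs from that of a conforming agent with probability at most $A\zeta$. Since accepted reports are never used, Theorem~\ref{thm:main} applies with $\nu+A\zeta$ in place of $\nu$.

\paragraph{What Remains Open.}
We do not claim that the dependence on $\delta$, the $\ln\ln\frac1\eps$ term, or the $\ln R$ in the number of agents is optimal. For $\eps<e^{-d}$, the mistake bounds are not known to match when $d\ll\ln R\ll\ln\frac1\eps$. Our constants grow as the classes become unbalanced. The running time improves on \cite{BB25} in its dependence on $\eps$, but it has an additive polynomial term from robust estimation. Costs that are not translation invariant fall outside our analysis, since the agents who can get accepted need not form a halfspace.

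\appendix
\section{Missing Proofs Related to the Distribution}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lm:logconcave}]
We use standard facts on isotropic log-concave laws (\cite{LV07}; see also \cite[Section 2]{Zhe26}). One-dimensional marginals have density at most $1$. Planar marginals are log-concave and, for absolute constants $c$ and $C$, satisfy $\psi_V(\xi)\le Ce^{-c\|\xi\|}$ everywhere and $\psi_V\ge c$ on the disc of radius $c$ about the origin. The upper bound gives (R1).

For (R2), assume by symmetry that $b^*\ge0$. The set $\{u\cdot\xi\ge b^*+p/2\}$ has mass at least $p/2$, and $\{\|\xi\|^2>8/p\}$ has mass at most $p/4$. So some $\xi_1$ with $u\cdot\xi_1\ge b^*+p/2$ and $\|\xi_1\|^2\le8/p$ has $\psi_V(\xi_1)\ge p^2/(32\pi)$. Let $\mu=b^*/(u\cdot\xi_1)$ and $\xi_0=\mu\xi_1$. Then $u\cdot\xi_0=b^*$ and $1-\mu\ge(p/2)\sqrt{p/8}$. By log-concavity, $\psi_V\ge\min\{c,p^2/(32\pi)\}$ on the disc of radius $(1-\mu)c$ about $\xi_0$.
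\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:geometry}]
Let $V$ be a plane containing $u$ and $a'$, with orthonormal basis $u,u^\perp$. Write the projection of $z$ on $V$ as $\xi=\xi_0+x_1u+x_2u^\perp$, with $\xi_0$ from (R2). Since $|b^*|\le A$, we have $v\cdot\bar z=\|v'\|x_1$ with $2r\le\|v'\|\le1$. The square $\mathcal Q=\{|x_1|,|x_2|\le2r\}$ lies in the disc of (R2). Also,
\begin{equation}\label{eq:diff}
|(a-v)\cdot\bar z|\le\theta(1+\|\xi\|),\quad\text{which is at most $(A+2)s$ on $\mathcal Q$.}
\end{equation}

(d) On the ball $\|a-v\|\le r$ we have $\|a'\|\ge r$, so $(w_a,b_a)$ is $C$-Lipschitz there. Integrating (R1) along lines bounds the density of the score by $A$. For small $\theta_0$ we have $|w_a\cdot\xi_0-b_a|\le r$. Then each line $w_a\cdot\xi-b_a=x$ with $|x|\le r$ passes within $1/(2A)$ of $\xi_0$. It meets the disc in a chord of length at least $1/A$, so the density at $x$ is at least $A^{-2}$.

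(a) We may assume $\theta\le r$. Where $f_a\ne f$, \eqref{eq:diff} gives $2r|x_1|\le\theta(1+A+|x_1|+|x_2|)$, and so $|x_1|\le C\theta(1+|x_2|)$. By (R1) the density is at most $C(1+|x_2|)^{-5}$. Integrating gives $C\theta$.

(b) By \eqref{eq:diff}, the event $\{\xi\in\mathcal Q,\ |x_1|\le s\}$ is contained in $B$, and it has probability at least $cs$. For a unit $e=(e',e'')$, apply (R1) in a plane containing $a'$ and $e'$. If $\xi$ now denotes the projection on that plane, then $(e\cdot\bar z)^2\le(1+\|\xi\|)^2$, so $\E(e\cdot\bar z)^2\le C$. If $s\le r$, then $B$ is a strip of width at most $2\kappa s/r$ in that plane. Integrating $A(1+\|\xi\|)^{-3}$ over it gives $\E[(e\cdot\bar z)^2\one_B]\le Cs$. If $s>r$, the same bound follows from the unconditional one. Taking $e=(0,1)$ gives $\P[B]\le Cs$, and dividing by $\P[B]\ge cs$ gives the conditional bound.

(c) Write $a\cdot\bar z=\alpha_0+\alpha_1x_1+\alpha_2x_2$, where $|\alpha_1|\le1$. Then
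\[
a-\alpha_1(u,-b^*)=\big(\alpha_2u^\perp,\ \alpha_0-\alpha_2\,u^\perp\!\cdot\xi_0\big),
\]
which has norm at most $(1+A)(|\alpha_0|+|\alpha_2|)$. Since $\theta\le\sqrt2$, the distance from $a$ to the line $\R v$ is at least $\theta/\sqrt2$. Hence $|\alpha_0|+|\alpha_2|\ge r\theta$.

Choose a sign $\varsigma$ with $\varsigma\alpha_0\ge0$. For $x_2$ in one of the two intervals $\pm[r,2r]$ we have $\varsigma(\alpha_0+\alpha_2x_2)\ge r^2\theta$. For these $x_2$, and for $-r^2\theta<\varsigma x_1<0$, we get $f_a=\varsigma$ and $f=-\varsigma$. This rectangle lies in $\mathcal Q$. It also lies in $B$, by \eqref{eq:diff}, because $|a\cdot\bar z|\le|(a-v)\cdot\bar z|$ where the signs differ. Integrating $|v\cdot\bar z|\ge2r|x_1|$ over the rectangle gives at least $c\theta^2$. Dividing by $\P[B]\le Cs$ proves the first bound. Integrating over all of $\mathcal Q$ gives $\E|v\cdot\bar z|\ge c$.
\end{proof}

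\section{Initialization Step}\label{app:init}

The initialization finds a hypothesis at an acute angle to the target, and a rough upper bound on $R$.

\begin{lemma}\label{lm:init}
Let $\nu\le\min\{\frac1{20},\frac\gamma4\}$. There is a procedure that, with probability at least $1-\delta/4$, uses $O(d+\ln\frac1\delta)$ labels and $O(d+\ln\frac R\delta)$ rounds, and returns a unit vector $a_0$ and a number $\ell$ with
\[
\|a_0-v\|\le\sqrt2,\qquad\ln R\le\ell\le C\ln(dR/\delta).
\]
\end{lemma}
\begin{proof}
\emph{Direction.} Reject everyone for $n=n(\delta/16)$ rounds and query every label. By \eqref{eq:mart}, at most $\gamma n$ of these agents are corrupted, except with probability $\delta/16$. Apply Lemma~\ref{lm:mean} to the vectors $y\bar x$. Except with a further probability $\delta/16$, the result $\hat g$ is within $\lambda/4$ of $\E[f(z)\bar z]$. Then $v\cdot\hat g\ge\E|v\cdot\bar z|-\lambda/4>0$, and we take $a_0=\hat g/\|\hat g\|$.

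\emph{Radius.} Let $\delta'=\delta/40$ and $m_j=2^j\lceil4\ln\frac1{\delta'}\rceil$. Draw a uniformly random unit vector $w$. For $j=0,1,\dots$, publish $(w,e^{m_j})$ for $m_j$ rounds, and stop after the first stage in which at least half of the agents are rejected.

By Chebyshev's inequality, $\P[|w\cdot z|\ge5G]\le\frac1{25}$. So the conditional probability of a rejection is at most $0.1$ if $e^{m_j}\le h(w)-5G$, and at least $0.9$ if $e^{m_j}\ge h(w)+5G$. By the Azuma--Hoeffding inequality, the probability of ever stopping in the first case or continuing in the second is at most $\sum_je^{-m_j/4}\le2\delta'$. Otherwise, the length $m$ of the last stage satisfies $h(w)\le e^m+5G$, and either $m=m_0$ or $e^{m/2}\le R+5G$. The stages thus take at most $2m=O(\ln\frac R\delta)$ rounds.

Repeat this with $-w$, and let $\hat m$ be the larger of the two final lengths. Fix $\Delta\in K$ whose norm is at least half the supremum. With probability at least $1-\delta'$ over $w$,
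\[
\max\{h(w),h(-w)\}\ge|w\cdot\Delta|\ge\delta'\|\Delta\|/\sqrt d .
\]
Hence $\ell=\ln\big(2\sqrt d\,(e^{\hat m}+5G)/\delta'\big)$ satisfies both bounds. The total failure probability is at most $\delta/8+5\delta'=\delta/4$.
\end{proof}

\end{document}
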